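\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ve}{\mathbf{e}}

\begin{document}

\title{\Large Confidence Intervals for the Degree of Misspecification in GMM:\\ Exact Normal Theory and Uniform Asymptotic Refinements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I construct a confidence interval for the minimized population GMM criterion, the quantity that the $J$ statistic estimates. For any prescribed $K$, its coverage probability is $1-\alpha+O(n^{-K})$ uniformly over correctly specified, locally misspecified and globally misspecified models, and the weight matrix need not be efficient. The result assumes iid data, smooth moment functions with finite moments of all orders, and a well identified pseudo-true value. The interval is randomized. The main step is a finite sample theorem: for a normal vector with any known positive definite covariance matrix, the length of the mean has a nonrandomized confidence bound with exact coverage at every mean. Far from the origin this bound agrees with the Wald bound. I also show that, unless the covariance matrix is spherical, a test of a positive length that always rejects for large $J$ cannot be exact.
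\end{abstract}

\section{Introduction}

This paper develops inference on how badly an overidentified model is misspecified. The parameter is $\rho$, the square root of the minimized population criterion of the generalized method of moments (GMM). I give a confidence interval (CI) for $\rho$ that (i) has a coverage error of any prescribed polynomial order, (ii) attains this order uniformly in $\rho\geq0$, and (iii) does not require an efficient weight matrix. The setting is iid data, smooth moment functions with finite moments of all orders, and a well identified pseudo-true value.

The starting point is Lee (2014). Hall and Horowitz (1996), Brown and Newey (2002) and Andrews (2002) obtain bootstrap refinements for GMM by imposing correct specification on the resampling distribution. Lee shows that for $t$ tests this can be dispensed with, provided that the statistic is studentized with a misspecification-robust (MR) variance estimator in the sense of Hall and Inoue (2003). He stresses that his method does not apply to the $J$ test of Hansen (1982). Thus the refined theory for $J$ covers the single hypothesis $\rho=0$, which is the hypothesis that a user of MR methods has already given up.

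The obstacle appears at first order. When $\rho$ is of order $n^{-1/2}$, the $J$ statistic behaves like $\|Y\|^{2}$, where $Y\sim N(m,\Sigma)$ and $\|m\|=\sqrt{n}\rho$. If $\Sigma$ is spherical on its range, as with efficient weighting, one can invert the noncentral chi-squared distribution. This is standard in covariance structure analysis (Browne and Cudeck, 1992). Otherwise the distribution of $\|Y\|$ depends on the direction of $m$, which cannot be estimated consistently. Theorem \ref{T2} shows that no bounded critical value, however it is computed from the data, removes this dependence.

My main result is that the normal problem nevertheless has an exact solution. For every known positive definite $\Sigma$ and every $\beta\in(0,1)$, Theorem \ref{T1} gives a nonrandomized statistic $R_{\beta}(Y,\Sigma)$ such that
\begin{equation}
\Pr\left(R_{\beta}(Y,\Sigma)\leq\|m\|\right)=\beta\qquad\text{for every }m.
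\label{exact}
\end{equation}
This yields exact equal-tailed CI's, a median unbiased estimator and unbiased one-sided tests. After a linear transformation of $Y$, it does so for any nonzero positive semidefinite quadratic form in a normal mean. The bound is the noncentral chi-squared bound when $\Sigma$ is spherical, and it approaches the Wald bound as $\|m\|$ grows.

Theorem \ref{T3} carries the result to GMM. I add a small random perturbation to the fitted moments, with a distribution chosen so that the sum is normal with a known covariance matrix up to $O(n^{-K})$ in total variation. The perturbation is computed from the MR covariance estimator, without recentering. No Cram\'er condition is needed, so the data may be discrete.

Three strands of earlier work are close. The first concerns inference near a point where the delta method degenerates. Andrews and Mikusheva (2016), Kline, Saggio and S{\o}lvsten (2020), and Bei and Navjeevan (2026) obtain valid procedures from minimum distance statistics, with coverage guaranteed from below. For the related problem of model comparison, Shi (2015) uses least favorable critical values, and Schennach and Wilhelm (2017) regularize the statistic so that it remains asymptotically normal. These are first-order results. Cheng and Wu (2017) obtain CI's for measures of fit by inverting a bootstrap test.

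The second strand concerns similar tests. Wijsman (1958) and Linnik (1968) generate randomized similar tests of polynomial restrictions in exponential families by applying a differential operator to an auxiliary function. My identity \eqref{power} is of their type. Efron and Tibshirani (1998) study approximately unbiased tests of smooth regions. The contribution here is a choice of auxiliary function that makes the tests exact, nonrandomized, asymptotically most powerful, and nested in both the level and the null value. I am not aware of an earlier solution of \eqref{exact} for nonspherical $\Sigma$.

The third strand supplies the tools. The iteration that defines the test is known as the filling scheme (Rost, 1971), partial balayage (Gustafsson and Sakai, 1994), or the divisible sandpile (Levine and Peres, 2009). The proof of nesting uses the idea of the embedding of Root (1969). The transfer to GMM combines the expansions of Bhattacharya and Ghosh (1978), iterated correction as in Hall and Martin (1988), and smoothing by added noise as in Lahiri (1993).

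Section \ref{Why} explains the interest in $\rho$, and Section \ref{Outline} sketches the argument. Section \ref{Est} sets up the estimators, Section \ref{Proc} defines the interval, and Section \ref{Main} contains the assumptions and theorems. Section \ref{Conc} concludes. All proofs are in the Appendix.

\section{Why the Degree of Misspecification Matters}
\label{Why}

A rejection by the $J$ test does not say whether a model is a good approximation. A CI for $\rho$ does, in the units set by the weight matrix. An upper bound can certify that the moments nearly hold, and a lower bound can establish that they fail by a margin that matters.

Inefficient weights are common. In the survey of Andrews, Chen and Tecchio (2025), 14 of 22 papers with overidentified models report no efficiently weighted specification. Those authors recommend reporting $J$ statistics whether or not they are used for testing. In asset pricing the weight is dictated by the question. With the inverse second moment matrix of returns as the weight, $\rho$ is the distance of Hansen and Jagannathan (1997), the largest pricing error on a payoff of unit norm. Its estimator is asymptotically normal when $\rho>0$ (Hansen, Heaton and Luttmer, 1995), while $n$ times its square has a weighted chi-squared limit when $\rho=0$ (Jagannathan and Wang, 1996). Neither approximation covers the values in between.

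\medskip
\noindent\textbf{Example: Two Population Means.} Extend the data combination example of Lee (2014) by letting a census assert that a bivariate survey variable $X_{1i}$ has mean zero. The moment function for the mean $\theta$ of a scalar $X_{2i}$ is $g(X_{i},\theta)=(X_{1i}',X_{2i}-\theta)'$. With the identity weight, $\rho=\|EX_{1i}\|$ and $J_{n}=n\|\bar{X}_{1}\|^{2}$. Suppose that $X_{1i}$ is normal with known covariance matrix $\Sigma$, and put $m=\sqrt{n}EX_{1i}$. Then
\[
Var(J_{n})=2\,\mathrm{tr}(\Sigma^{2})+4m'\Sigma m .
\]
So even here the value of $\rho$ does not determine the distribution of $J_{n}$, unless $\Sigma$ is spherical. Theorem \ref{T1} gives an exact CI for $\rho$ in this example at every sample size.

\section{Outline of the Results}
\label{Outline}

Let $Y\sim N(m,\Sigma)$ in $\R^{d}$. Rotate and rescale so that
\begin{equation}
\Sigma=A=\mathrm{diag}(a_{1},\dots,a_{d}),\qquad 1=a_{1}\geq\dots\geq a_{d}>0.
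\label{norm}
\end{equation}
Then $Z=A^{-1/2}Y\sim N(\mu,I)$, and the hypothesis $\|m\|=r$ becomes $\mu'A\mu/2=\lambda$, where $\lambda=r^{2}/2$. Write $\phi_{C}$ for the $N(0,C)$ density and $\phi=\phi_{I}$. A test that accepts with probability $\psi(z)$ satisfies
\[
E_{\mu}\psi(Z)=e^{-\|\mu\|^{2}/2}\int e^{\mu'z}\psi(z)\phi(z)dz .
\]
We therefore need a function $\psi\phi$, lying between $0$ and $\phi$, with a prescribed Laplace transform on an ellipsoid.

Fix an integer $N\geq2$, put $\varepsilon=1/N$, and define
\begin{equation}
Qf=e^{-\lambda\varepsilon}\,\phi_{\varepsilon A}*f,\qquad f_{k}=e^{\lambda(1-k\varepsilon)}\phi_{I-(1-k\varepsilon)A},\quad k=1,\dots,N.
\label{Q}
\end{equation}
The operator $Q$ multiplies the Laplace transform by $\exp\{\varepsilon(\mu'A\mu/2-\lambda)\}$. It thus moves mass without changing any expectation under the null. Also $Qf_{k}=f_{k+1}$ and $f_{N}=\phi$. Hence $\beta f_{1}/\phi$ has expectation $\beta$ everywhere on the null. It fails to be a test only because it may exceed one.

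The remedy is to leave in place the mass of $\beta f_{1}$ that fits under $\phi$, apply $Q$ to the excess, and repeat. The process converges, because moving all of the mass $N-1$ times would already give $\beta\phi$, which fits. The result is an exact randomized test. As $N\to\infty$, the function $f_{1}$ concentrates on a Lebesgue null set, the steps become short, and the randomization disappears.

To obtain intervals, the acceptance regions must grow with $r$. I show that the same final configuration can be reached on a schedule in which no mass moves more than $N-1$ times. Mass that stops at stage $k\leq N$ carries the factor $e^{\lambda(1-k\varepsilon)}$, which is nondecreasing in $\lambda$. Raising $\lambda$ can therefore only enlarge the filled region.

\section{Estimators and Test Statistics}
\label{Est}

Let $g(x,\theta)$ be an $L_{g}\times1$ moment function, $\theta\in\Theta\subset\R^{L_{\theta}}$ with $L_{\theta}<L_{g}$, and $G=\partial g/\partial\theta'$. Write $Pf=\int f\,dP$. The one-step pseudo-true value $\theta_{1}$ minimizes $J_{(1)}(\theta)=\|Pg(\cdot,\theta)\|^{2}$. Put $\gamma_{1}=Pg(\cdot,\theta_{1})$. For a known symmetric matrix function $\omega$, let
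\[
\Omega=P\omega(\cdot,\theta_{1},\gamma_{1}),\qquad J_{(2)}(\theta)=Pg(\cdot,\theta)'\,\Omega^{-1}Pg(\cdot,\theta).
\]
Let $\theta_{2}$ minimize $J_{(2)}$ and put $\gamma_{2}=Pg(\cdot,\theta_{2})$. A constant $\omega$ gives a fixed weight. The outer product of the instruments gives two-stage least squares, and that of the returns gives the Hansen-Jagannathan distance. The choice $\omega=(g-\gamma)(g-\gamma)'$ gives efficient two-step GMM, and its diagonal gives diagonal weighting. If $\omega$ does not depend on $(\theta,\gamma)$, the first step and the assumptions on it are dropped.

The parameter of interest is
\[
\rho(P)=\|\delta(P)\|=J_{(2)}(\theta_{2})^{1/2},\qquad\delta(P)=\Omega^{-1/2}\gamma_{2}.
\]
If $\hat{P}$ is the empirical distribution, then $J_{n}=n\rho(\hat{P})^{2}$ is the $J$ statistic for this weight.

Following Imbens (1997), stack the unknowns as $\vartheta=(\gamma_{1},\theta_{1},\mathrm{vech}\,\Omega,\gamma_{2},\theta_{2})$. They solve the just-identified system $P\Psi(\cdot,\vartheta)=0$, where
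\[
\Psi(x,\vartheta)=\begin{pmatrix}g(x,\theta_{1})-\gamma_{1}\\ G(x,\theta_{1})'\gamma_{1}\\ \mathrm{vech}\{\omega(x,\theta_{1},\gamma_{1})-\Omega\}\\ g(x,\theta_{2})-\gamma_{2}\\ G(x,\theta_{2})'\Omega^{-1}\gamma_{2}\end{pmatrix}.
\]
Let $D(\vartheta)=\Omega^{-1/2}\gamma_{2}$ and $\Gamma=P\,\partial\Psi/\partial\vartheta'$. The influence function and the MR covariance matrix of $\delta(\hat{P})$ are
\begin{equation}
\iota(x)=-\frac{\partial D}{\partial\vartheta'}\Gamma^{-1}\Psi(x,\vartheta),\qquad\Sigma(P)=P\iota\iota',
\label{Sigma}
\end{equation}
evaluated at $\vartheta=\vartheta(P)$. The matrix $\Sigma(P)$ is allowed to be singular. Under correct specification it equals $\Pi\,\Omega^{-1/2}Var(g)\Omega^{-1/2}\Pi$, where $\Pi$ projects off the columns of $\Omega^{-1/2}PG$. Its positive eigenvalues are then the weights in the weighted chi-squared limit of $J_{n}$.

\section{The Misspecification-Robust Interval}
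\label{Proc}

\subsection{The Normal Model}

Use the normalization \eqref{norm} and the notation \eqref{Q}. Starting from $v^{0}=0$, set
\begin{equation}
v^{j+1}=(\beta f_{1}+Qv^{j}-\phi)_{+},\qquad v=\lim_{j\to\infty}v^{j},\qquad\psi^{N}_{\beta,r}=\min\left\{1,\frac{\beta f_{1}+Qv}{\phi}\right\}.
\label{iter}
\end{equation}
Lemma \ref{L3} shows that, as $N\to\infty$, the function $\psi^{N}_{\beta,r}$ converges to the indicator $\psi_{\beta,r}$ of a set $S_{\beta,r}$. This set is the acceptance region for the value $r$. Define
\[
R_{\beta}=\inf\{r\geq0:r\text{ is rational and }Z\in S_{\beta,r}\}.
\]
For a general positive definite $\Sigma$ with largest eigenvalue $\|\Sigma\|$, apply this definition to $Y/\|\Sigma\|^{1/2}$ and multiply by $\|\Sigma\|^{1/2}$. Call the result $R_{\beta}(Y,\Sigma)$, and write
\[
\pi_{\beta}(r;m,\Sigma)=\Pr(R_{\beta}(Y,\Sigma)\leq r).
\]
If $\Sigma\neq0$ is singular and $m$ lies in its range, $\pi_{\beta}$ is defined by working in that range.

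\subsection{The GMM Model}

Let $\cF$ be the set of finite products of components of $\Psi$ and of their derivatives in $\vartheta$. Call $T(P)$ a \emph{smooth functional} if it is a real polynomial in finitely many of the following: the moments $Pf(\cdot,\vartheta(P))$ with $f\in\cF$, the entries of $\Gamma^{-1}$, and the derivatives of $D$ of any order, including zero, at $\vartheta(P)$. The entries of $\delta$ and $\Sigma$ are smooth functionals.

For each smooth functional $T$, Lemma \ref{L6} gives an expansion
\begin{equation}
E\left[e^{it'\sqrt{n}\{\delta(\hat{P})-\delta(P)\}+t'\{\Sigma(\hat{P})-\Sigma(P)\}t/2}\,T(\hat{P})\right]\approx e^{-t'\Sigma(P)t/2}\sum_{j\geq0}n^{-j/2}(\cB_{j}T)(it;P).
\label{expand}
\end{equation}
Here $\cB_{0}T=T$, and $\cB_{j}T$ is a polynomial in $it$ of degree at most $3j$ whose coefficients are smooth functionals. Let $\cB_{j}$ act on such polynomials coefficient by coefficient, and define
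\begin{equation}
c_{0}=1,\qquad c_{j}=-\sum_{l=1}^{j}\cB_{l}c_{j-l},\quad j\geq1.
\label{rec}
\end{equation}
By induction, $c_{j}$ has degree at most $3j$ and, for $j\geq1$, vanishes at $t=0$. The recursion is an analytic counterpart of iterating the bootstrap without recentering.

Fix a positive integer $K$ and put $M=5K+2L_{g}$. The procedure has three steps.
\begin{enumerate}
\item Estimate $\Sigma(P)$ by applying \eqref{Sigma} to the first $\lceil\sqrt{n}\rceil$ observations. Round the entries to multiples of $1/n$ and add $n^{-1/6}I$. Call the result $\tilde{\Sigma}$.
\item Let $\hat{P}_{1}$ be the empirical distribution of the remaining $n_{1}$ observations, and put $\hat{C}=\tilde{\Sigma}-\Sigma(\hat{P}_{1})$. Draw $U$ from the density proportional to the positive part of
\begin{equation}
k_{n}(u)=\sum_{j=0}^{M-1}n_{1}^{-j/2}c_{j}(-\partial/\partial u;\hat{P}_{1})\,\phi_{\hat{C}}(u).
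\label{kernel}
\end{equation}
\item Put $\tilde{Y}=\sqrt{n_{1}}\,\delta(\hat{P}_{1})+U$ and $\hat{\rho}_{\beta}=R_{\beta}(\tilde{Y},\tilde{\Sigma})/\sqrt{n_{1}}$.
\end{enumerate}
If an inverse does not exist or $\hat{C}$ is not positive definite, set $\tilde{Y}=0$ and $\hat{\rho}_{\beta}=0$. The rounding only serves to avoid questions of measurability in $\Sigma$. The equal-tailed interval is
\[
CI=[\hat{\rho}_{1-\alpha/2},\ \hat{\rho}_{\alpha/2}).
\]
Squaring its endpoints gives an interval for the population criterion. Like the noncentral chi-squared interval, it is empty when both endpoints are zero. Reporting $\{0\}$ in that case changes the coverage only at $\rho=0$, where it raises it.

\section{Main Results}
\label{Main}

\subsection{Assumptions}

The following conditions are used for the GMM results. The results for the normal model do not need them.

\begin{assumption}
$X_{1},\dots,X_{n}$ are iid with distribution $P\in\cP$.
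\label{A1}
\end{assumption}

\begin{assumption}
$\Theta$ is compact and convex. The functions $g(x,\theta)$ and $\omega(x,\theta,\gamma)$ are infinitely differentiable in $(\theta,\gamma)$ on a neighborhood of $\Theta\times\R^{L_{g}}$. For each derivative, including that of order zero, the supremum of its norm over any compact subset of $\Theta\times\R^{L_{g}}$ has moments of every order, each bounded over $\cP$.
\label{A2}
\end{assumption}

\begin{assumption}
There is $c>0$ such that, for all $P\in\cP$ and $j=1,2$: (a) the eigenvalues of $\Omega$ are at least $c$; (b) $\Theta$ contains the ball of radius $c$ around $\theta_{j}$; (c) $J_{(j)}(\theta)-J_{(j)}(\theta_{j})\geq c\|\theta-\theta_{j}\|^{2}$ on $\Theta$. The estimators are measurable minimizers of the sample criteria.
\label{A3}
\end{assumption}

Compared with Lee (2014), I require derivatives of all orders and impose the conditions uniformly, and I drop the Cram\'er condition. Nothing separates $\rho(P)$ from zero.

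\subsection{Exact Inference in the Normal Model}

Let $\Phi$ be the standard normal cdf and $z_{\beta}=\Phi^{-1}(\beta)$.

\begin{theorem}
Fix $d\geq1$ and $\beta\in(0,1)$. Let $Y\sim N(m,\Sigma)$ in $\R^{d}$, with $\Sigma$ known and positive definite. The statistic $R_{\beta}=R_{\beta}(Y,\Sigma)$ is almost surely finite, and $R_{\beta'}\leq R_{\beta}$ almost surely if $\beta'>\beta$.
\begin{description}
\item[(a)] $\Pr(R_{\beta}\leq\|m\|)=\beta$ for every $m\in\R^{d}$. Moreover, $\pi_{\beta}(r;m,\Sigma)<\beta$ if $r<\|m\|$, and $\pi_{\beta}(r;m,\Sigma)>\beta$ if $r>\|m\|$.
\item[(b)] $\sup_{m,\Sigma}\Pr\left(|R_{\beta}-\|m\||>x\|\Sigma\|^{1/2}\right)\to0$ as $x\to\infty$.
\item[(c)] Suppose that, along a sequence, $\|m\|\to\infty$, $\|\Sigma\|$ is bounded, and $\sigma^{2}=m'\Sigma m/\|m\|^{2}$ is bounded away from zero. Then $R_{\beta}=\|Y\|-z_{\beta}\sigma+o_{p}(1)$.
\item[(d)] If $\Sigma=I$ then, up to a null set, $R_{\beta}\leq r$ if and only if $\|Y\|^{2}$ is at most the $\beta$ quantile of the noncentral $\chi^{2}_{d}(r^{2})$ distribution.
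\item[(e)] Suppose that $(r,m,\Sigma)\to(r_{0},m_{0},\Sigma_{0})$ with $r\geq0$, where $\Sigma_{0}\neq0$ may be singular and $m_{0}$ is in its range. Then $\liminf|\pi_{\beta}(r;m,\Sigma)-\beta|\geq|\pi_{\beta}(r_{0};m_{0},\Sigma_{0})-\beta|$.
\end{description}
\label{T1}
\end{theorem}

By (a), rejecting when $R_{\beta}>r$ is an unbiased test of $\|m\|\leq r$ at level $1-\beta$, and $R_{1/2}$ is median unbiased. The statistic has an atom at zero, as the noncentral chi-squared bound does. It therefore lacks the smooth distribution function under which Hirano and Porter (2012) rule out quantile unbiased estimation of nondifferentiable functionals.

The next theorem explains why the test cannot be a comparison of $J$ with a bounded critical value.

\begin{theorem}
Let $r>0$ and $\beta\in(0,1)$.
\begin{description}
\item[(a)] Let $Y\sim N(m,\Sigma)$, where $\Sigma$ is positive definite and not a multiple of $I$. No measurable $\psi:\R^{d}\to[0,1]$ that vanishes outside a bounded set has $E\psi(Y)=\beta$ for all $m$ with $\|m\|=r$.
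\item[(b)] Let $P_{0}$ satisfy Assumptions \ref{A1}--\ref{A3}, with $\rho(P_{0})=0$ and with two distinct positive eigenvalues of $\Sigma(P_{0})$. Consider any sequence of tests such that, for some constant $C$, $\Pr_{P_{0}}(\text{accept and }J_{n}>C)\to0$. Then there are distributions $P^{(n)}$, contiguous to $P_{0}$ and with $\sqrt{n}\rho(P^{(n)})=r$ for large $n$, under which the acceptance probability does not converge to $\beta$.
\end{description}
\label{T2}
\end{theorem}

Part (b) applies to every test that compares $J_{n}$ with a critical value that stays below a constant with probability approaching one. It does not matter whether the critical value comes from a least favorable calculation, a bootstrap, or an iterated bootstrap.

Part (a) also identifies the price of exactness. For nonspherical $\Sigma$ and $r>0$, the region $S_{\beta,r}$ is unbounded, so some samples with very large $J$ are accepted. Such features of similar tests have been criticized (Perlman and Wu, 1999). Here they are unavoidable, and by Theorem \ref{T1}(b) they do not prevent the power from tending to one uniformly as $\|m\|-r$ grows.

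\subsection{Uniform Asymptotic Refinements}

\begin{theorem}
Suppose Assumptions \ref{A1}--\ref{A3} hold. Fix a positive integer $K$ and $\alpha,\beta\in(0,1)$. Probabilities include the draw of $U$.
\begin{description}
\item[(a)] $\displaystyle\sup_{P\in\cP}\left|\Pr(\hat{\rho}_{\beta}\leq\rho(P))-\beta\right|=O(n^{-K})$ and $\displaystyle\sup_{P\in\cP}\left|\Pr(\rho(P)\in CI)-(1-\alpha)\right|=O(n^{-K})$.
\item[(b)] $\sqrt{n}(\hat{\rho}_{\beta}-\rho(P))=O_{p}(1)$ uniformly over $\cP$.
\item[(c)] Suppose that, along a sequence in $\cP$, $\sqrt{n}\rho\to\infty$ and $\sigma^{2}=\delta'\Sigma\delta/\rho^{2}$ is bounded away from zero. Then $\sqrt{n}\hat{\rho}_{\beta}=\sqrt{J_{n}}-z_{\beta}\sigma+o_{p}(1)$.
\item[(d)] Suppose that, along a sequence in $\cP$, $\Sigma\to\Sigma_{0}\neq0$ and $\sqrt{n}\delta\to m_{0}$, a point in the range of $\Sigma_{0}$. Then
\begin{align*}
\limsup\Pr(\sqrt{n}\hat{\rho}_{\beta}\leq r)&\leq\pi_{\beta}(r;m_{0},\Sigma_{0})<\beta\quad\text{if }0\leq r<\|m_{0}\|,\\
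\liminf\Pr(\sqrt{n}\hat{\rho}_{\beta}\leq r)&\geq\pi_{\beta}(r;m_{0},\Sigma_{0})>\beta\quad\text{if }r>\|m_{0}\|.
\end{align*}
\end{description}
\label{T3}
\end{theorem}

Part (a) bounds overcoverage as well as undercoverage. With $K=2$ it gives for $\rho$ the rate that Lee (2014) obtains for symmetric $t$ intervals, and it does so uniformly and for each tail. The other parts show that the interval is informative. Its length is always $O_{p}(n^{-1/2})$. Under clear misspecification it agrees to first order with the MR Wald interval. Under local misspecification the first subsample and the added noise cost no asymptotic power relative to the exact normal test. With efficient weights $\Sigma_{0}$ is a projection, so by Theorem \ref{T1}(d) the test of $\rho=0$ has at least the local power of Hansen's $J$ test.

\section{Conclusion}
\label{Conc}

The length of a normal mean has exact confidence intervals for every known positive definite covariance matrix. In smooth, well identified GMM models with iid data, this leads to a randomized CI for the population criterion whose coverage error is of any prescribed polynomial order, uniformly over the degree of misspecification. Misspecification-robust refinements thereby extend from the parameters of a model to its fit.

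The results are theoretical. I have not studied the GMM interval by simulation, and the exponents in its definition were chosen to keep the proofs short. I also do not claim that the normal test is most powerful at a fixed $r$ when $\Sigma$ is nonspherical. A natural next problem is the difference between the criteria of two models. The quadratic form is then indefinite, and the operator $Q$ has no direct counterpart.

\appendix
\section{Appendix: Lemmas and Proofs}

In the normal model I use \eqref{norm} and the notation
\[
\cG=\frac{1}{2}\sum_{j}a_{j}\partial_{j}^{2}-\lambda,\qquad\bar{V}=\int_{0}^{1}e^{\lambda\tau}\phi_{I-\tau A}\,d\tau,\qquad\Delta=\frac{\mu'A\mu}{2}-\lambda,\qquad s=\|A\mu\|.
\]
Thus $\Delta=(\|m\|^{2}-r^{2})/2$ and $s=(m'\Sigma m)^{1/2}\leq\|m\|$. Write $A\mu=s\ve$ with $\|\ve\|=1$. Define $\cL$ by $\cG(\phi f)=\phi\cL f$, and put $H=\bar{V}/\phi$. In the coordinates $z=\mu+y$,
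\begin{align}
\cL&=\frac{1}{2}\sum_{j}a_{j}(z_{j}-\partial_{j})^{2}-\lambda=\Delta+s\,\ve'(y-\partial)+\frac{1}{2}\sum_{j}a_{j}(y_{j}-\partial_{j})^{2},\label{Lop}\\
H&=\int_{0}^{1}\prod_{j}(1-\tau a_{j})^{-1/2}\exp\left\{-\tau\left(\Delta+s\,\ve'y+\frac{y'Ay}{2}\right)-\frac{\tau^{2}}{2}\sum_{j}\frac{a_{j}^{2}z_{j}^{2}}{1-\tau a_{j}}\right\}d\tau.\label{Hform}
\end{align}
Lemma \ref{L3} provides a function $w\geq0$, not identically zero, such that $h=w/\phi$ satisfies
\begin{equation}
\beta-E_{\mu}\psi_{\beta,r}(Z)=\Delta\,E_{\mu}h(Z)\qquad\text{for all }\mu.
\label{power}
\end{equation}
A \emph{cutoff} is a smooth, compactly supported function with values in $[0,1]$. The symbol $\varphi$ denotes the univariate standard normal density.

\subsection{Proof of Theorem \ref{T1}}

(a) By Lemmas \ref{L2} and \ref{L3}, the sets $S_{\beta,r}$ increase in $\beta$ and in $r$, up to null sets. This gives the ordering in $\beta$. It also shows that $\{R_{\beta}\leq r\}=\bigcap_{j}S_{\beta,r_{j}}\supseteq S_{\beta,r}$ up to a null set, for rationals $r_{j}$ strictly decreasing to $r$.

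Choose $\mu_{j}\to\mu$ with $\mu_{j}'A\mu_{j}=r_{j}^{2}$. By \eqref{power}, $\Pr_{\mu_{j}}(S_{\beta,r_{j}})=\beta=\Pr_{\mu}(S_{\beta,r})$. Since $N(\mu_{j},I)\to N(\mu,I)$ in total variation, the intersection also has probability $\beta$ under $\mu$. Hence $\{R_{\beta}\leq r\}=S_{\beta,r}$ up to a Lebesgue null set, for every $r\geq0$. Part (a) now follows from \eqref{power}.

(b) Take any sequence of $(m,\Sigma,x)$ with $\|\Sigma\|=1$ and $x\to\infty$. Let $r=\|m\|+x$, or let $r=\|m\|-x$ when this is nonnegative. In both cases $|\Delta|\geq x\max(x,\|m\|)/2$, so $|\Delta|\to\infty$ and $s/|\Delta|\to0$. Apply Lemma \ref{L4} with $\kappa=|\Delta|$, substituting $\tau=u/\kappa$ in \eqref{Hform} and restricting the integral to $u\leq l$ to obtain $H_{l}$.

If $\Delta>0$, then $\cL_{0}=1$ and $H_{\infty}=\int_{0}^{\infty}e^{-u}du=1$. We may take $f=\beta\chi$ for any cutoff $\chi$. Thus $\liminf\Delta E_{\mu}h\geq\beta$, and \eqref{power} gives $\Pr(R_{\beta}\leq r)\to0$.

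If $\Delta<0$, then $\cL_{0}=-1$ and $H_{\infty}=\infty$. Taking $f=(1-\beta)\chi$ gives $\Pr(R_{\beta}\leq r)\to1$. This proves (b), and also that $R_{\beta}$ is finite.

(c) I first show that
\begin{equation}
s\to\infty\text{ and }\Delta/s\to1\quad\text{imply}\quad\limsup E_{\mu}\psi_{\beta,r}\leq\Phi(z_{\beta}-1).
\label{NP}
\end{equation}
Pass to a subsequence along which $\ve$ converges, and let $\xi=1+\ve'y$ for the limiting $\ve$. By \eqref{Lop} and \eqref{Hform}, Lemma \ref{L4} applies with $\kappa=s$,
\[
\cL_{0}=\xi-\partial_{\xi},\qquad H_{\infty}=\int_{0}^{\infty}e^{-u\xi-u^{2}/2}du=\frac{1-\Phi(\xi)}{\varphi(\xi)}.
\]
Let $F_{*}(p)=\min\{(1-\beta)p,\beta(1-p)\}$. Mollifying $(F_{*}-\eta)_{+}$ for small $\eta>0$ gives functions $F\in C_{c}^{\infty}(0,1)$ that approach $F_{*}$ and satisfy $0\leq F\leq F_{*}$ and $F'\leq1-\beta$. Let $\chi$ be a cutoff in the coordinates orthogonal to $\ve$, and put $f=\chi F(\Phi(\xi))/\varphi(\xi)$. Then $f\leq\beta H_{\infty}$ and $\cL_{0}f=-\chi F'(\Phi(\xi))\geq-(1-\beta)$. Letting $\chi\to1$ and $F\to F_{*}$, and integrating by parts, we get
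\[
\liminf sE_{\mu}h\geq\int F_{*}(\Phi(\xi))e^{\xi-1/2}d\xi=-\int F_{*}'(\Phi(\xi))\varphi(\xi-1)d\xi=\beta-\Phi(z_{\beta}-1).
\]
With \eqref{power}, this proves \eqref{NP}.

Now take the sequence in (c). Since $\|\Sigma\|\geq\sigma^{2}$, we may normalize $\|\Sigma\|=1$, and $s=\sigma\|m\|\to\infty$. Fix $x\in\R$, and put
\[
\mu_{0}=\mu+x\ve,\qquad\mu_{1}=\mu_{0}+\ve,\qquad r=(\mu_{0}'A\mu_{0})^{1/2}=\|m\|+x\sigma+o(1).
\]
Then $E_{\mu_{0}}\psi_{\beta,r}=\beta$. At $\mu_{1}$, both $\mu_{1}'A\mu_{1}/2-\lambda$ and $\|A\mu_{1}\|$ equal $s+O(1)$, so \eqref{NP} applies there. Let $\zeta=\ve'(Z-\mu_{0})$ and $\psi_{0}=1\{\zeta\leq z_{\beta}\}$. The likelihood ratio of $\mu_{1}$ to $\mu_{0}$ is $e^{\zeta-1/2}$, and therefore
\[
E_{\mu_{0}}\left[|\psi_{\beta,r}-\psi_{0}|\,\left|e^{\zeta-1/2}-e^{z_{\beta}-1/2}\right|\right]=E_{\mu_{1}}\psi_{\beta,r}-\Phi(z_{\beta}-1)\leq o(1).
\]
Hence $\psi_{\beta,r}-\psi_{0}\to0$ in probability under $\mu_{0}$, and by contiguity under $\mu$. So for each $x$, the events $\{R_{\beta}\leq\|m\|+x\sigma+o(1)\}$ and $\{\ve'(Z-\mu)-z_{\beta}\leq x\}$ differ with probability $o(1)$. Applying this on finite grids of $x$ gives
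\[
R_{\beta}=\|m\|+\sigma\ve'(Z-\mu)-z_{\beta}\sigma+o_{p}(1).
\]
Since $\|Y\|=\|m\|+\sigma\ve'(Z-\mu)+o_{p}(1)$, part (c) follows.

(d) When $A=I$, the uniqueness in Lemma \ref{L3} shows that $w$ is radial. Away from the origin, $\bar{v}=\beta\bar{V}-w$ is continuous, nonnegative and satisfies $\cG\bar{v}=\psi_{\beta,r}\phi$, so it is subharmonic. It tends to zero at infinity. By the maximum principle, if it vanishes on a sphere it vanishes outside that sphere. Thus $S_{\beta,r}=\{\bar{v}>0\}$ is a ball, and (a) determines the radius.

(e) Normalize, and pass to a subsequence along which the eigenvectors converge. Then $A\to\mathrm{diag}(A_{0},0)$ with $A_{0}$ positive definite. Split $\mu=(\mu^{1},\mu^{2})$ and $y=(y^{1},y^{2})$ accordingly. The vector $\mu^{1}$ converges to some $\mu^{0}$, and $a_{j}\mu_{j}^{2}\to0$ for the coordinates in the second block. Mark the objects of the limiting lower dimensional problem with a superscript $0$. By \eqref{Lop} and \eqref{Hform}, Lemma \ref{L4} applies with $\kappa=1$, with $\cL_{0}=\cL^{0}$ acting on $y^{1}$, and with $H_{\infty}=H^{0}$. Here $H_{l}$ is the integral over $\tau\leq l/(l+1)$.

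By Lemma \ref{L3}, $w^{0}$ is continuous and vanishes at infinity, so $(w^{0}-\eta)_{+}$ has compact support for $\eta\in(0,1)$. Convexity of the positive part (Kato's inequality) gives, in the sense of distributions,
\[
\cG^{0}(w^{0}-\eta)_{+}\geq1\{w^{0}>\eta\}\,\cG^{0}w^{0}\geq-(1-\beta)\phi .
\]
Let $\tilde{w}$ be $1-\eta$ times a sufficiently fine mollification of $(w^{0}-\eta)_{+}$. Then $0\leq\tilde{w}\leq w^{0}$ and $\cG^{0}\tilde{w}\geq-(1-\beta)\phi$. We may therefore take $f(y)=\chi(y^{2})(\tilde{w}/\phi)(\mu^{0}+y^{1})$ for any cutoff $\chi$. Letting $\chi\to1$ and $\tilde{w}\to w^{0}$ gives $\liminf E_{\mu}h\geq E_{\mu^{0}}h^{0}$. Since $\Delta\to\Delta^{0}$, part (e) follows from \eqref{power}. \qed

\subsection{Proof of Theorem \ref{T2}}

(a) Suppose that such a $\psi$ exists, and regard it as a function of $Z$. We have $a_{d}<1=a_{1}$. Let $\mu(t)$ have first coordinate $r\sin t$, last coordinate $ra_{d}^{-1/2}\cos t$, and zeros elsewhere. For real $t$,
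\[
\int e^{\mu(t)'z}\psi(z)\phi(z)dz=\beta\exp\left\{\frac{r^{2}}{2}\left(\sin^{2}t+a_{d}^{-1}\cos^{2}t\right)\right\}.
\]
Both sides are entire in $t$, so the equality holds at $t=ix$. Because $\psi$ has bounded support, the modulus of the left side is at most $e^{C\cosh x}$ for a constant $C$. The right side is at least $\beta\exp\{r^{2}(a_{d}^{-1}-1)\cosh^{2}x/2\}$. This is a contradiction for large $x$.

(b) Write the influence function at $P_{0}$ as $\iota=B\ell$, where $\ell$ has mean zero and identity covariance, and $B'B$ is diagonal with the positive eigenvalues of $\Sigma(P_{0})$. Define $dP_{t}\propto\{1+\tanh(t'\ell)\}dP_{0}$. The moments of $g$, $\omega$ and their derivatives are continuously differentiable in $t$, uniformly on compact parameter sets. So $P_{t}$ satisfies the assumptions for small $t$, with adjusted constants. By the implicit function theorem, $\delta(P_{t})$ is continuous and equals $Bt+o(\|t\|)$. For each $\mu$ with $\|B\mu\|=r$, the intermediate value theorem gives $t_{n}=(1+o(1))\mu/\sqrt{n}$ with $\sqrt{n}\rho(P_{t_{n}})=r$.

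The family $P_{t}$ is locally asymptotically normal with central sequence $Z_{n}=n^{-1/2}\sum_{i}\ell(X_{i})$, and $J_{n}=\|BZ_{n}\|^{2}+o_{p}(1)$ under $P_{0}$. Along a subsequence, $Z_{n}$ and the indicator of acceptance converge jointly under $P_{0}$, to $(Z,I_{0})$ say. The function $\psi(z)=E[I_{0}|Z=z]$ vanishes almost everywhere on $\{\|Bz\|^{2}>C\}$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the acceptance probability under $P_{t_{n}}$ converges to $E_{\mu}\psi$ along this subsequence. By (a), this limit differs from $\beta$ for some $\mu$ with $\|B\mu\|=r$. \qed

\subsection{Proof of Theorem \ref{T3}}

By Lemma \ref{L7}, at a cost of $O(n^{-K})$ in every probability, uniformly over $\cP$, we may suppose that $\tilde{\Sigma}$ satisfies \eqref{pilot} and that $\tilde{Y}\sim N(\sqrt{n_{1}}\delta(P),\tilde{\Sigma})$ given $\tilde{\Sigma}$. Part (a) is then Theorem \ref{T1}(a), together with the ordering in $\beta$.

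The matrices $\Sigma(P)$ are bounded, $\tilde{\Sigma}-\Sigma(P)\to0$ under \eqref{pilot}, and $n_{1}/n\to1$. Parts (b) and (d) follow by applying Theorem \ref{T1}(b) and \ref{T1}(a),(e) along an arbitrary sequence of values of $\tilde{\Sigma}$ that satisfy \eqref{pilot}.

In the same way, Theorem \ref{T1}(c) gives $\hat{\rho}_{\beta}=(\|\tilde{Y}\|-z_{\beta}\sigma)/\sqrt{n_{1}}+o_{p}(n^{-1/2})$. Lemma \ref{L7} gives $U=o_{p}(1)$, and Lemma \ref{L5} gives $\delta(\hat{P}_{1})-\delta(\hat{P})=o_{p}(n^{-1/2})$. This proves (c). \qed

\subsection{Lemmas}

Lemmas \ref{L1}--\ref{L4} concern the normal model. Put $V_{k}=\sum_{j=k}^{N-1}f_{j}$, with $V_{N}=0$. By \eqref{Q},
\begin{equation}
QV_{k}=V_{k+1}+\phi\quad(1\leq k<N),\qquad f_{1}+QV_{1}=V_{1}+\phi.
\label{V}
\end{equation}
The first lemma shows that the randomized test \eqref{iter} is already exact.

\begin{lemma}
The limit $v$ in \eqref{iter} exists and $0\leq v\leq\beta V_{1}$. Let $\psi^{N}=\psi^{N}_{\beta,r}$ and $w_{N}=\varepsilon(\beta V_{1}-v)$. Then $\psi^{N}=1$ on $\{v>0\}$, and
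\begin{equation}
\psi^{N}\phi=\beta f_{1}+Qv-v,\qquad\varepsilon^{-1}(Qw_{N}-w_{N})=(\beta-\psi^{N})\phi.
\label{disc}
\end{equation}
In particular, $E_{\mu}\psi^{N}=\beta$ whenever $\Delta=0$.
\label{L1}
\end{lemma}

\begin{proof}
The map $u\mapsto(\beta f_{1}+Qu-\phi)_{+}$ preserves order. By \eqref{V}, it sends $\beta V_{1}$ to $(\beta V_{1}-(1-\beta)\phi)_{+}\leq\beta V_{1}$. So $v^{j}$ increases and stays below $\beta V_{1}$. By monotone convergence,
\begin{equation}
v=(\beta f_{1}+Qv-\phi)_{+}.
\label{fix}
\end{equation}
This gives $\psi^{N}=1$ on $\{v>0\}$ and the first identity in \eqref{disc}. The second follows from the first and \eqref{V}. Integrating it against $e^{\mu'z-\|\mu\|^{2}/2}$ gives $\beta-E_{\mu}\psi^{N}=\varepsilon^{-1}(e^{\varepsilon\Delta}-1)E_{\mu}[w_{N}/\phi]$. The last expectation is finite because $0\leq w_{N}\leq\varepsilon V_{1}$.
\end{proof}

\begin{lemma}
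$\psi^{N}_{\beta,r}$ is nondecreasing in $\beta$ and in $r$.
\label{L2}
\end{lemma}

\begin{proof}
Each iterate $v^{j}$ is nondecreasing in $\beta$, which gives the first claim. For the second, define
\[
u_{0}=0,\qquad u_{k}=\min\{v,\ \beta f_{1}+Qu_{k-1}\},\quad k=1,\dots,N.
\]
By induction, $0\leq u_{k-1}\leq u_{k}\leq v$. I claim that
\begin{equation}
u_{k}\geq v-V_{k+1},\qquad k=0,\dots,N-1.
\label{sched}
\end{equation}
For $k=0$ this holds because $v\leq V_{1}$. Suppose that it holds for $k-1$. Where $v=0$ there is nothing to prove. Where $v>0$, \eqref{fix} gives $\beta f_{1}+Qv=v+\phi$, so by \eqref{V},
\[
\beta f_{1}+Qu_{k-1}\geq\beta f_{1}+Qv-QV_{k}=v-V_{k+1}.
\]
This proves \eqref{sched}. In particular, $u_{N-1}=u_{N}=v$.

Let $x_{k}=u_{k}-u_{k-1}$, $b_{1}=\beta f_{1}$, and $b_{k}=Qx_{k-1}$ for $2\leq k\leq N$. One may think of $b_{k}$ as the mass that arrives at stage $k$, and of $x_{k}$ as the part that moves on. Since $u_{k}=\min\{v,b_{1}+\dots+b_{k}\}$, we have $0\leq x_{k}\leq b_{k}$. Also $x_{N}=0$ and $\sum_{k\leq N}(b_{k}-x_{k})=\psi^{N}\phi$ by \eqref{disc}.

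Now let $\lambda^{\dagger}>\lambda$, and mark the corresponding objects with a dagger. Put
\[
\ell_{k}=e^{(\lambda^{\dagger}-\lambda)(1-k\varepsilon)}\geq1\quad(1\leq k\leq N),\qquad\tilde{v}=\sum_{k<N}\ell_{k}x_{k}.
\]
Then $\beta f_{1}^{\dagger}=\ell_{1}b_{1}$ and $Q^{\dagger}(\ell_{k}x_{k})=\ell_{k+1}b_{k+1}$. Therefore
\begin{equation}
\beta f_{1}^{\dagger}+Q^{\dagger}\tilde{v}-\tilde{v}=\sum_{k\leq N}\ell_{k}(b_{k}-x_{k})\geq\psi^{N}\phi.
\label{sub}
\end{equation}
On $\{\tilde{v}>0\}=\{v>0\}$ the right side equals $\phi$. Hence $\tilde{v}\leq(\beta f_{1}^{\dagger}+Q^{\dagger}\tilde{v}-\phi)_{+}$ everywhere. Comparing this with \eqref{fix} for $v^{\dagger}$ gives
\[
(\tilde{v}-v^{\dagger})_{+}\leq Q^{\dagger}(\tilde{v}-v^{\dagger})_{+}.
\]
These functions are integrable, and $Q^{\dagger}$ multiplies integrals by $e^{-\lambda^{\dagger}\varepsilon}<1$. So $\tilde{v}\leq v^{\dagger}$ almost everywhere. By \eqref{sub}, $\beta f_{1}^{\dagger}+Q^{\dagger}v^{\dagger}\geq\psi^{N}\phi$, and hence $\psi^{N\dagger}\geq\psi^{N}$.
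\end{proof}

The next lemma removes the randomization. Let $W^{k,2}$ denote the Sobolev space of functions on $\R^{d}$ whose derivatives through order $k$ are square integrable.

\begin{lemma}
There is a unique pair $(w,\psi)$, up to null sets, with $w\in W^{2,2}$, $0\leq\psi\leq1$, and
\begin{equation}
0\leq w\leq\beta\bar{V},\qquad\cG w=(\beta-\psi)\phi,\qquad\psi=1\text{ on }\{w<\beta\bar{V}\}.
\label{obst}
\end{equation}
It has the following properties.
\begin{description}
\item[(a)] If $\tilde{w}\in W^{2,2}$, $\tilde{w}\leq\beta\bar{V}$ and $\cG\tilde{w}\geq-(1-\beta)\phi$, then $\tilde{w}\leq w$.
\item[(b)] $\psi$ is the indicator of $S_{\beta,r}=\{w<\beta\bar{V}\}$, and $E_{\mu}|\psi^{N}_{\beta,r}-\psi|\to0$ for every $\mu$.
\item[(c)] $w$ is continuous, vanishes at infinity, and is not identically zero. Equation \eqref{power} holds with $\psi_{\beta,r}=\psi$.
\end{description}
\label{L3}
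\end{lemma}

\begin{proof}
\emph{Existence.} Take any subsequence along which $\psi^{N}$ converges weak$^{*}$ in $L^{\infty}$, and call the limit $\psi$. Let $F_{N}=(\beta-\psi^{N})\phi$ and $F=(\beta-\psi)\phi$. Their Fourier transforms satisfy $\hat{F}_{N}\to\hat{F}$ pointwise, and they are bounded in $L^{2}$. With $q(t)=\lambda+t'At/2$, \eqref{disc} gives for $t\neq0$
\[
\hat{w}_{N}(t)=-\frac{\varepsilon}{1-e^{-\varepsilon q(t)}}\hat{F}_{N}(t),\qquad0<\frac{\varepsilon}{1-e^{-\varepsilon q(t)}}\leq\varepsilon+\frac{1}{q(t)}.
\]
Also $|\hat{w}_{N}|\leq\int\varepsilon V_{1}\leq e^{\lambda}$. Thus $\hat{w}_{N}\to-\hat{F}/q$ pointwise and boundedly, and the $L^{2}$ norm of $\hat{w}_{N}$ over $\{\|t\|>x\}$ is $O(\varepsilon+x^{-2})$. It follows that $w_{N}\to w$ in $L^{2}$, where $\hat{w}=-\hat{F}/q$. Hence $w\in W^{2,2}$ and $\cG w=F$.

The first variance in $I-\tau A$ is $1-\tau$, and the others are at least $1-\tau$. So on $O=\{z:z_{1}\neq0\}$, the density $\phi_{I-\tau A}$ and all its derivatives tend to zero locally uniformly as $\tau\uparrow1$. Therefore the Riemann sums $\varepsilon V_{1}$ converge to $\bar{V}$ locally uniformly on $O$. By Lemma \ref{L1},
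\[
0\leq w_{N}\leq\beta\varepsilon V_{1},\qquad(1-\psi^{N})(\beta\varepsilon V_{1}-w_{N})=0.
\]
On compact subsets of $O$, the first factor in the product converges weakly in $L^{2}$ and the second converges strongly. Both relations therefore pass to the limit. Since $O$ has full measure, \eqref{obst} holds.

\emph{Comparison and uniqueness.} Let $(w,\psi)$ be any solution of \eqref{obst}, let $\tilde{w}$ be as in (a), and put $u=(\tilde{w}-w)_{+}\in W^{1,2}$. Where $u>0$ we have $w<\beta\bar{V}$, so $\psi=1$ and $\cG(\tilde{w}-w)\geq0$. Hence
\[
0\leq\int u\,\cG(\tilde{w}-w)=-\frac{1}{2}\int\nabla u'A\nabla u-\lambda\int u^{2}.
\]
So $u$ is constant, and it is zero because it is square integrable. This proves (a). Applying (a) to two solutions in both directions gives uniqueness. Thus the whole sequence $\psi^{N}$ converges weak$^{*}$ to $\psi$.

\emph{Proof of (b).} The heat equation gives $\cG(e^{\lambda\tau}\phi_{I-\tau A})=-\partial_{\tau}(e^{\lambda\tau}\phi_{I-\tau A})$. So $\bar{V}$ is smooth on $O$, with $\cG\bar{V}=\phi$. Thus $\bar{v}=\beta\bar{V}-w$ is locally in $W^{2,2}$ on $O$, and $\cG\bar{v}=\psi\phi$ there. The gradient of a Sobolev function vanishes almost everywhere on each level set (Gilbarg and Trudinger, 1983, Lemma 7.7). Using this twice shows that $\cG\bar{v}=0$, and hence $\psi=0$, almost everywhere on $\{\bar{v}=0\}$. So $\psi$ is the stated indicator. Then $|\psi^{N}-\psi|=(\psi^{N}-\psi)(1-2\psi)$, whose expectation tends to zero by weak$^{*}$ convergence.

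\emph{Proof of (c).} Taking Fourier transforms verifies that
\[
w=e^{-\lambda}\phi_{A}*w-\int_{0}^{1}e^{-\lambda\tau}\phi_{\tau A}*F\,d\tau.
\]
Since $w$ is integrable and $|F|\leq\phi$, both terms are continuous and vanish at infinity. If $w$ were zero, we would have $\psi=\beta$, contrary to (b). Finally, integrate $\cG w=F$ against $e^{\mu'z}\chi(z/x)$, where $\chi$ is a cutoff equal to one near the origin. Move $\cG$ onto this function and let $x\to\infty$. Dominated convergence applies because $\int e^{\mu'z}\bar{V}dz<\infty$. Since $\cG e^{\mu'z}=\Delta e^{\mu'z}$, we obtain \eqref{power}.
\end{proof}

By \eqref{power}, lower bounds on $h$ are lower bounds on power. The comparison principle supplies them.

\begin{lemma}
Fix $d$ and $\beta$, and consider a sequence of $(A,\lambda,\mu,\kappa)$ with $\kappa>0$. In the coordinates $y=z-\mu$, suppose that the coefficients of $\cL/\kappa$ converge locally uniformly to those of an operator $\cL_{0}$. Suppose also that there are positive continuous functions $H_{l}\uparrow H_{\infty}\leq\infty$ such that $\kappa H\geq H_{l}-o(1)$ locally uniformly, for each $l$. If $f\in C_{c}^{\infty}(\R^{d})$, $0\leq f\leq\beta H_{\infty}$ and $\cL_{0}f\geq-(1-\beta)$, then
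\[
\liminf\kappa E_{\mu}h(Z)\geq\int f\phi .
\]
\label{L4}
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and let $\tilde{w}(z)=(1-\eta)\kappa^{-1}\phi(z)f(z-\mu)$. By compactness there is an $l$ with $(1-\eta)f<\beta H_{l}$ on the support of $f$. So $\tilde{w}\leq\beta\bar{V}$ eventually. Also $\cG\tilde{w}/\phi=(1-\eta)(\cL_{0}f+o(1))\geq-(1-\beta)$ eventually. Lemma \ref{L3}(a) then gives $\kappa h(\mu+y)\geq(1-\eta)f(y)$. Take expectations and let $\eta\to0$.
\end{proof}

Lemmas \ref{L5}--\ref{L7} concern GMM and maintain Assumptions \ref{A1}--\ref{A3}. All bounds are uniform over $\cP$. A sequence is \emph{negligible} if it is $O(n^{-a})$ for every $a$. Write $\xi_{n}\prec b_{n}$ if $\Pr(\|\xi_{n}\|>n^{\eta}b_{n})$ is negligible for every $\eta>0$.

\begin{lemma}
Each smooth functional $T$ is bounded on $\cP$. For every $l$, there are a finite vector $f$ of elements of $\cF$ and homogeneous polynomials $p_{j}$ of degree $j$, whose coefficients are smooth functionals of $P$, such that
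\[
T(\hat{P})-T(P)-\sum_{j=1}^{l}n^{-j/2}p_{j}(\Xi)\prec n^{-(l+1)/2},\qquad\Xi=\sqrt{n}(\hat{P}-P)f(\cdot,\vartheta(P))\prec1.
\]
For $T=\delta$, the linear term is $p_{1}(\Xi)=\sqrt{n}\hat{P}\iota$.
\label{L5}
\end{lemma}

\begin{proof}
The values $\vartheta(P)$ lie in a compact set on which $\Omega$ is uniformly positive definite. The matrix $\Gamma$ is bounded and block triangular. Its diagonal block for $\Omega$ is $-I$. In the block for $(\gamma_{j},\theta_{j})$, the Schur complement of $-I$ is half the Hessian of $J_{(j)}$ at $\theta_{j}$, whose eigenvalues are at least $c$ by Assumption \ref{A3}. So $\Gamma^{-1}$ is bounded, and so is every smooth functional.

Let $f\in\cF$. Rosenthal's inequality on a grid of mesh $n^{-1}$, with the moment bound on the derivative of $f$ between grid points, gives $\sup_{\vartheta}|(\hat{P}-P)f(\cdot,\vartheta)|\prec n^{-1/2}$ on compact parameter sets where $\Omega$ is positive definite. Assumption \ref{A3}(c) then gives $\hat{\theta}_{1}-\theta_{1}\prec n^{-1/4}$, hence $\hat{\Omega}-\Omega\prec n^{-1/4}$, and hence $\hat{\theta}_{2}-\theta_{2}\prec n^{-1/8}$. Outside an event of negligible probability the minimizers are interior, so $\hat{P}\Psi(\cdot,\hat{\vartheta})=0$. A first-order expansion of this equation gives $\nu=\hat{\vartheta}-\vartheta\prec n^{-1/2}$. An expansion to order $l$ gives
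\[
\nu+\Gamma^{-1}\left[(\hat{P}-P)\Psi+(\hat{P}-P)\frac{\partial\Psi}{\partial\vartheta'}\nu+\sum_{2\leq|a|\leq l}\frac{\hat{P}\partial^{a}\Psi}{a!}\nu^{a}\right]\prec n^{-(l+1)/2},
\]
where $a$ is a multi-index. Write $\hat{P}=P+(\hat{P}-P)$ and substitute this relation into itself $l$ times. This gives an expansion of the stated form for $\nu$.

Taylor's formula transfers the expansion to $\hat{P}f(\cdot,\hat{\vartheta})$ and to the derivatives of $D$ at $\hat{\vartheta}$. The Neumann series transfers it to $\Gamma(\hat{P})^{-1}$. Sums and products preserve its form. The linear term for $\delta$ is read off from \eqref{Sigma}.
\end{proof}

\begin{lemma}
Let $T$ be a smooth functional. There are polynomials $\cB_{j}T$, as described after \eqref{expand}, with the following property. For each $M$ there is an event $\cE$, whose complement has negligible probability, such that uniformly over $\|t\|\leq n^{1/10}$,
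\begin{multline*}
E\left[1_{\cE}\,e^{it'\sqrt{n}\{\delta(\hat{P})-\delta(P)\}+t'\{\Sigma(\hat{P})-\Sigma(P)\}t/2}\,T(\hat{P})\right]\\
=e^{-t'\Sigma(P)t/2}\sum_{j<M}n^{-j/2}(\cB_{j}T)(it;P)+O(n^{-M/5}).
\end{multline*}
The same holds for any subset of $\cE$ whose complement has negligible probability.
\label{L6}
\end{lemma}

\begin{proof}
Apply Lemma \ref{L5} to $\delta$, $\Sigma$ and $T$, with a common $\Xi$ and $l=2M+2$. Let $\cE$ be the event that $\|\Xi\|\leq n^{1/10}$ and that the three remainders are at most $n^{-M-1}$. Write the linear term for $\delta$ as $\Lambda\Xi$, so that $\Lambda Var(\Xi)\Lambda'=\Sigma(P)$.

Apart from $it'\Lambda\Xi$ and the remainders, the exponent is a sum over $j\geq1$ of $n^{-j/2}$ times a polynomial in $(it,\Xi)$ of total degree $j+2\leq3j$. On $\cE$ we have $n^{-1/2}(1+\|t\|+\|\Xi\|)^{3}=O(n^{-1/5})$. Expanding the exponential, the integrand on $\cE$ is therefore
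\begin{equation}
e^{it'\Lambda\Xi}\sum_{j<M}n^{-j/2}q_{j}(it,\Xi)+O(n^{-M/5}),
\label{integrand}
\end{equation}
where $q_{0}=T(P)$, and $q_{j}$ has total degree at most $3j$ and smooth functionals as coefficients. The moments of $\Xi$ are bounded, so dropping the indicator from the sum has a negligible effect on the expectation. The same is true for the subsets of $\cE$ in the statement.

It remains to expand $E[\Xi^{a}e^{i\zeta'\Xi}]$ at $\zeta=\Lambda't$. The log characteristic function of $f-Pf$ has bounded derivatives of each order on a fixed neighborhood of zero. For $\|\zeta\|=O(n^{1/10})$ and any $M'$, Taylor's formula gives
\[
\log Ee^{i\zeta'\Xi}=-\frac{\zeta'Var(\Xi)\zeta}{2}+\sum_{1\leq j<M'}n^{-j/2}\chi_{j+2}(i\zeta)+O\left(n^{-M'/2}(1+\|\zeta\|)^{M'+2}\right).
\]
Here $\chi_{j}$ is the cumulant polynomial of degree $j$, whose coefficients are smooth functionals. Each derivative of the remainder obeys the same bound. Exponentiate and differentiate. Then $E[\Xi^{a}e^{i\zeta'\Xi}]$ equals $e^{-t'\Sigma(P)t/2}$ times a finite sum of terms $n^{-j/2}$ times a polynomial in $it$ of degree at most $3j+|a|$. The error is smaller than any given power of $n$ if $M'$ is large. Substitute this into the expectation of \eqref{integrand} and collect powers of $n^{-1/2}$. This defines $\cB_{j}T$, and the terms with $j\geq M$ are $O(n^{-M/5})$.
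\end{proof}

\begin{lemma}
Outside an event of negligible probability,
\begin{equation}
\|\tilde{\Sigma}-\Sigma(P)-n^{-1/6}I\|\leq n^{-1/6}/4.
\label{pilot}
\end{equation}
Given any such $\tilde{\Sigma}$, the total variation distance between the law of $\tilde{Y}$ and $N(\sqrt{n_{1}}\delta(P),\tilde{\Sigma})$ is $O(n^{-K})$, uniformly. Also $U=o_{p}(1)$.
\label{L7}
\end{lemma}

\begin{proof}
By Lemma \ref{L5}, the estimation error in Step 1 is $\prec n^{-1/4}$, which gives \eqref{pilot}. Condition on the first subsample, which is independent of the second. Apply Lemma \ref{L6} to the second subsample and to all the coefficients of $c_{0},\dots,c_{M-1}$. Take a common event $\cE$ on which these coefficients are bounded, $\Theta_{n}=\sqrt{n_{1}}\{\delta(\hat{P}_{1})-\delta(P)\}$ is $O(n^{1/10})$, and the eigenvalues of $\hat{C}$ lie in $[n^{-1/6}/2,\,2n^{-1/6}]$.

On $\cE$, a derivative of $\phi_{\hat{C}}$ of order $l$ is bounded by a constant times $n^{l/12}(1+\|\hat{C}^{-1/2}u\|)^{l}\phi_{\hat{C}}(u)$. Since $c_{j}$ has degree at most $3j$,
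\[
\left|\frac{k_{n}(u)}{\phi_{\hat{C}}(u)}-1\right|\leq C\sum_{1\leq j<M}n^{-j/4}\left(1+\|\hat{C}^{-1/2}u\|\right)^{3j}.
\]
So for large $n$, $k_{n}$ is positive on $\{\|\hat{C}^{-1/2}u\|\leq\log n\}$, and the integral of $|k_{n}|$ outside that set is negligible. Moreover $\int k_{n}=1$, because $c_{j}$ has no constant term for $j\geq1$. Thus the density of $U$ differs negligibly from $k_{n}$ in $L^{1}$, and $U=o_{p}(1)$. It follows that the law of $\tilde{Y}-\sqrt{n_{1}}\delta(P)$ differs negligibly in total variation from the signed density
\[
\bar{p}(y)=E[1_{\cE}\,k_{n}(y-\Theta_{n})].
\]

By \eqref{kernel}, the Fourier transform of $\bar{p}$ is
\[
e^{-t'\{\tilde{\Sigma}-\Sigma(P)\}t/2}\,E\left[1_{\cE}\,e^{it'\Theta_{n}+t'\{\Sigma(\hat{P}_{1})-\Sigma(P)\}t/2}\sum_{j<M}n_{1}^{-j/2}c_{j}(it;\hat{P}_{1})\right].
\]
The first factor is at most one. For $\|t\|\leq n_{1}^{1/10}$, Lemma \ref{L6} shows that the expectation equals
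\[
e^{-t'\Sigma(P)t/2}\sum_{j,l<M}n_{1}^{-(j+l)/2}\cB_{l}c_{j}+O(n^{-M/5}).
\]
The terms with $1\leq j+l<M$ cancel by \eqref{rec}, and those with $j+l\geq M$ are $O(n^{-M/5})$. So the Fourier transform is $e^{-t'\tilde{\Sigma}t/2}+O(n^{-M/5})$ on this ball. Outside the ball, both it and $e^{-t'\tilde{\Sigma}t/2}$ are bounded by $C(1+\|t\|)^{3M}\exp(-n^{-1/6}\|t\|^{2}/4)$, whose integral there is negligible.

Fourier inversion gives $\sup_{y}|\bar{p}(y)-\phi_{\tilde{\Sigma}}(y)|=O(n^{L_{g}/10-M/5})$. Both $|\bar{p}|$ and $\phi_{\tilde{\Sigma}}$ have negligible mass outside $\{\|y\|\leq n^{1/5}\}$. Hence their $L^{1}$ distance is $O(n^{3L_{g}/10-M/5})$, which is $O(n^{-K})$ because $M=5K+2L_{g}$.
\end{proof}

\section*{References}
\begin{description}
\setlength{\itemsep}{0em}
\item[] Andrews, D. W. K., 2002. Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. Econometrica 70, 119--162.
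\item[] Andrews, I., Chen, J., Tecchio, O., 2025. The purpose of an estimator is what it does: misspecification, estimands, and over-identification. arXiv:2508.13076.
\item[] Andrews, I., Mikusheva, A., 2016. A geometric approach to nonlinear econometric models. Econometrica 84, 1249--1264.
\item[] Bei, X., Navjeevan, M., 2026. Inference under first-order degeneracy. arXiv:2602.07377.
\item[] Bhattacharya, R. N., Ghosh, J. K., 1978. On the validity of the formal Edgeworth expansion. Annals of Statistics 6, 434--451.
\item[] Brown, B. W., Newey, W. K., 2002. Generalized method of moments, efficient bootstrapping, and improved inference. Journal of Business \& Economic Statistics 20, 507--517.
\item[] Browne, M. W., Cudeck, R., 1992. Alternative ways of assessing model fit. Sociological Methods \& Research 21, 230--258.
\item[] Cheng, C., Wu, H., 2017. Confidence intervals of fit indexes by inverting a bootstrap test. Structural Equation Modeling 24, 870--880.
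\item[] Efron, B., Tibshirani, R., 1998. The problem of regions. Annals of Statistics 26, 1687--1718.
\item[] Gilbarg, D., Trudinger, N. S., 1983. Elliptic partial differential equations of second order, 2nd ed. Berlin: Springer.
\item[] Gustafsson, B., Sakai, M., 1994. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. Nonlinear Analysis 22, 1221--1245.
\item[] Hall, A. R., Inoue, A., 2003. The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics 114, 361--394.
\item[] Hall, P., Horowitz, J. L., 1996. Bootstrap critical values for tests based on generalized-method-of-moments estimators. Econometrica 64, 891--916.
\item[] Hall, P., Martin, M. A., 1988. On bootstrap resampling and iteration. Biometrika 75, 661--671.
\item[] Hansen, L. P., 1982. Large sample properties of generalized method of moments estimators. Econometrica 50, 1029--1054.
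\item[] Hansen, L. P., Heaton, J., Luttmer, E. G. J., 1995. Econometric evaluation of asset pricing models. Review of Financial Studies 8, 237--274.
\item[] Hansen, L. P., Jagannathan, R., 1997. Assessing specification errors in stochastic discount factor models. Journal of Finance 52, 557--590.
\item[] Hirano, K., Porter, J. R., 2012. Impossibility results for nondifferentiable functionals. Econometrica 80, 1769--1790.
\item[] Imbens, G. W., 1997. One-step estimators for over-identified generalized method of moments models. Review of Economic Studies 64, 359--383.
\item[] Jagannathan, R., Wang, Z., 1996. The conditional CAPM and the cross-section of expected returns. Journal of Finance 51, 3--53.
\item[] Kline, P., Saggio, R., S{\o}lvsten, M., 2020. Leave-out estimation of variance components. Econometrica 88, 1859--1898.
\item[] Lahiri, S. N., 1993. Bootstrapping the Studentized sample mean of lattice variables. Journal of Multivariate Analysis 45, 247--256.
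\item[] Lee, S., 2014. Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. Journal of Econometrics 178, 398--413. arXiv:1806.01450.
\item[] Levine, L., Peres, Y., 2009. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Analysis 30, 1--27.
\item[] Linnik, Yu. V., 1968. Statistical problems with nuisance parameters. Providence: American Mathematical Society.
\item[] Perlman, M. D., Wu, L., 1999. The emperor's new tests. Statistical Science 14, 355--369.
\item[] Root, D. H., 1969. The existence of certain stopping times on Brownian motion. Annals of Mathematical Statistics 40, 715--718.
\item[] Rost, H., 1971. The stopping distributions of a Markov process. Inventiones Mathematicae 14, 1--16.
\item[] Schennach, S. M., Wilhelm, D., 2017. A simple parametric model selection test. Journal of the American Statistical Association 112, 1663--1674.
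\item[] Shi, X., 2015. A nondegenerate Vuong test. Quantitative Economics 6, 85--121.
\item[] van der Vaart, A. W., 1998. Asymptotic statistics. Cambridge University Press.
\item[] Wijsman, R. A., 1958. Incomplete sufficient statistics and similar tests. Annals of Mathematical Statistics 29, 1028--1045.
\end{description}

\end{document}
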